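\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}

\title{A renormalized diffusion approximates Hawkes networks near a hyperbolic
limit cycle with error $\log(NT)/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ Hawkes processes with Erlang kernels can be coupled with a
diffusion so that the error up to time $T$ is of order $e^{CT}\log(N)/N$. This
bound is void after about $\log N$ oscillations. We consider networks with smooth
positive rates, started in the basin of a hyperbolic stable limit cycle of the
mean-field equation. First, we replace $N$ in the diffusion by an effective size
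$N+O(1)$ and multiply time by a factor $1+O(N^{-2})$. We then construct one
coupling whose error is $O(\log(NT)/N)$ for all $T$ simultaneously, with
exponential tails. (The error is capped at $1$ unless the model is a Hawkes
network with bounded rates.) Second, we show that for $T\le e^{cN}$ no diffusion
with bounded drift and noise of size $N^{-1/2}$ achieves a smaller order. Third,
we show that the two constants have to match the mean and the variance of the
period. The results also hold for density-dependent Markov chains whose jumps
generate the integer lattice.
\end{abstract}

\textbf{Keywords:} Hawkes processes, diffusion approximation, limit cycles,
strong invariance principle, density-dependent Markov chains

\textbf{Classification:} 60F17, 60G55, 60J25, 60J60

\section*{Introduction}

Ditlevsen and L\"ocherbach (2017) showed that populations of neurons, modelled by
Hawkes processes with Erlang memory, can produce a collective rhythm. They also
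proposed a stochastic differential equation (SDE) as a substitute for the network.
Chevallier, Melnykova and Tubikanec (2020) showed how to simulate this SDE at a
cost that does not depend on the number $N$ of neurons. Following Kurtz (1978),
they also coupled it with the network so that the paths differ by
$O(e^{CT}\log(N)/N)$ up to time $T$.

A rhythm, however, is studied over many periods. Noise needs a time of order $N$
to move the phase of an oscillator. This is proved by Giacomin, Poquet and Shapira
(2018) for SDEs and by Lu\c{c}on and Poquet (2021) for interacting diffusions;
Agathe-Nerine (2023) has a related result for Hawkes processes on the circle.
The oscillation itself lasts for a time exponential in $N$, as Bressloff and
MacLaurin (2020) show for reaction networks. The known coupling bound says nothing
on either time scale.

Near a stable \emph{equilibrium}, Prodhomme (2023) obtained a Gaussian
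approximation of density-dependent chains with precision $\delta\ge C\log(N)/N$
during a time $e^{cN\delta}$. He concatenates Kurtz couplings, and the drift
erases old errors. This mechanism fails on a limit cycle, where errors in the
phase are never erased. The conclusion can fail too, because the jump process and
its diffusion need not have the same mean frequency
(Proposition \ref{prop:nec} below).

We prove that, for smooth positive rates and a hyperbolic stable cycle, the mean
and the variance of the period are the only two obstructions. Both can be removed
without changing the form of the SDE, by tuning its speed and its parameter $N$.
After that, $e^{CT}\log N$ can be replaced by $\log(NT)$, with one coupling for
all $T$ (Theorem \ref{thm:main}). This is the rate that Koml\'os, Major and
Tusn\'ady (1975) obtained for a Poisson process of constant intensity, and it is
optimal up to exponentially long times (Theorem \ref{thm:lower}).

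The proof compares each of the two processes with the same Gaussian model, which
is the linear noise approximation restarted at regular values of the phase. Such a
model was proposed for simulation and inference by Minas and Rand (2017). The main
difficulty is the clock. One period fluctuates by $N^{-1/2}$, and we need the sum
of a huge number of dependent periods with precision close to $N^{-1}$, jointly
with the path inside every period. Strong invariance principles under dependence
(Berkes, Liu and Wu, 2014; Merlev\`ede and Rio, 2015) give errors at least as
large as one summand. We replace pieces of the path by Gaussian ones, from the
last to the first. One replacement moves the clock $n$ periods later by only about
$1/(Nn)$, and the harmonic series produces the logarithm.

Several ingredients are borrowed. Replacement against a Gaussian future is
Lindeberg's method, as used for martingales by Bolthausen (1982). The innovation
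process in Lemma \ref{lem:innov} is the one behind stochastic localization, which
Eldan, Mikulincer and Zhai (2020) used for central limit theorems.
Lemma \ref{lem:contr} uses a concave distance as in Eberle (2016), and it is
related to the couplings near an equilibrium of Barbour, Brightwell and Luczak
(2025).

Section \ref{sec:model} introduces the model and Section \ref{sec:results} states
the results. In Section \ref{sec:blocks} the paths are cut into blocks. The
Gaussian approximation is built in Section \ref{sec:gauss}, and the results are
deduced in Section \ref{sec:proofs}. Estimates on a single block are proved in
the Appendix.

\section{Model and notations}\label{sec:model}

\subsection{Finite particle system}

There are $K$ populations, of sizes $N_k=p_kN$. A neuron of population $k$ fires
at rate $f_k(\bar X^{k,1}_{t-})$. The potential $\bar X^{k,1}$ is the mean spike
train of population $k+1$ (modulo $K$), convolved with the kernel
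$\pm e^{-\nu_kt}t^{\eta_k}/\eta_k!$. Together with $\eta_k$ memory variables per
population, the potentials form a Markov process $\bar X$ in $\R^\kappa$, called
the Markovian cascade. Its generator has the form
\begin{equation}\label{eq:gen}
g\mapsto Ax\cdot\nabla g(x)+\sum_{k=1}^K N_k\,\beta_k(x)
\big[g(x+\Gamma_k/N_k)-g(x)\big],
\end{equation}
where $\Gamma_k\in\R^\kappa$, $\beta_k(x)=f_k(x^{k,1})$, and the matrix $A$ has
eigenvalues $-\nu_k<0$.

We take \eqref{eq:gen} as the definition of $\bar X$, for general $A$,
$\Gamma_k$ and $\beta_k\ge0$. The $p_k$ may depend on $N$, within a fixed interval
$[p_{\min},1]$ with $p_{\min}>0$. The mean-field drift is
$b(x)=Ax+\sum_k\Gamma_k\beta_k(x)$, with flow $\phi_t$. The diffusion
approximation is
\begin{equation}\label{eq:sde}
dY^N_t=b(Y^N_t)\,dt+\frac1{\sqrt N}\sum_{k=1}^K\Gamma_k
\sqrt{\beta_k(Y^N_t)/p_k}\;dW^k_t .
\end{equation}
It makes sense for real $N$. When we vary $N$ in \eqref{eq:sde}, the $p_k$ are
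kept fixed. We use two assumptions.

\begin{itemize}
\item[\textbf{(A)}] One of the following holds.\\
\textbf{(A1)} All eigenvalues of $A$ have negative real part.\\
\textbf{(A2)} $A=0$, $p_k=1$, the $\Gamma_k$ generate the group $\Z^\kappa$, and
$\bar X_0\in N^{-1}\Z^\kappa$.
\item[\textbf{(B)}] The $\beta_k$ are $C^\infty$ and positive on an open set
$\mathcal O$. This set contains a non-constant periodic orbit $\gamma$ of $b$
whose $\kappa-1$ non-trivial Floquet multipliers have modulus less than $1$. Both
processes start at a point $x_0$ of a fixed compact set $\mathcal K_0$ whose
forward orbits stay in $\mathcal O$ and converge to $\gamma$.
\end{itemize}

Case (A1) contains all the Hawkes networks above. In case (A2), \eqref{eq:sde} is
the chemical Langevin equation of a reaction network. No ellipticity is assumed.
Let $\mathcal K$ be the closure of $\bigcup_{t\ge0}\phi_t(\mathcal K_0)$, which is
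a compact subset of $\mathcal O$. If a process is not well defined for all times,
we stop it when it leaves a compact neighbourhood of $\mathcal K$ in $\mathcal O$.

\subsection{Notations and tools}

We write $\ep=N^{-1/2}$, and $\|\cdot\|$ is the supremum norm. The positive
constants $C,c$ and those in $O(\cdot)$ may change from line to line. They depend
only on $A$, the $\Gamma_k$, the $\beta_k$, $p_{\min}$ and $\mathcal K_0$, and $N$
is always large. An event is \emph{$m$-likely} if it fails with probability at
most $Ce^{-m}$. The centred normal density of variance $S$ is $\varphi_S$, and
$\Phi$ is the standard normal distribution function.

Let $T_0$ be the period of $\gamma$ and $x_*=\gamma(0)$. Near $\gamma$ there is a
smooth asymptotic phase $\Theta$, with values in $\R/T_0\Z$, such that
$\phi_t(x)-\gamma(\Theta(x)+t)$ and all its $x$-derivatives decay exponentially
(see Guckenheimer, 1975). In particular $b\cdot\nabla\Theta=1$. We also use the
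following classical results.

\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality} (van de Geer, 1995). For $m\ge1$, it is
$m$-likely that a martingale started at $0$, with jumps at most $J$ and
predictable bracket at most $Q$, stays within $C(\sqrt{Qm}+Jm)$ of $0$.
\item[(T2)] \emph{KMT coupling} (Ethier and Kurtz, 1986, Ch.~7, Cor.~5.3). A unit
Poisson process $\mathcal P$ and a Brownian motion $W$ can be coupled so that, for
$T\ge2$ and $m\ge1$, the bound
$\sup_{t\le T}|\mathcal P_t-t-W_t|\le C(\log T+m)$ is $m$-likely.
\item[(T3)] \emph{Gaussian isoperimetry} (Borell, 1975). If $\nu$ is a Gaussian
measure with Cameron--Martin unit ball $\mathcal H$ and $\nu(E)=\Phi(a)$, then
$\nu(E+r\mathcal H)\ge\Phi(a+r)$.
\item[(T4)] \emph{Couplings on Polish spaces.} Two laws $\nu',\nu$ have a coupling
carried by a closed relation if $\nu'(E)$ is at most the $\nu$-measure of the set
of points related to $E$, for every closed $E$ (Strassen, 1965). For a bounded
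continuous cost, Kantorovich duality holds, and optimal couplings can be chosen
measurably in a parameter (Villani, 2009, Thm.~5.10 and Cor.~5.22).
\end{itemize}

\section{The renormalized stochastic diffusion}\label{sec:results}

\subsection{Strong error bound for all times}

Lemma \ref{lem:corr} attaches two numbers $\bar\tau$ and $s$ to each process. They
are the mean and the long-run standard deviation of the time needed for a fixed
number of turns around $\gamma$. We choose a speed $a$ and an effective size $N'$
such that
\begin{equation}\label{eq:match}
\bar\tau(Y^{N'})=a\,\bar\tau(\bar X),\qquad s(Y^{N'})=a\,s(\bar X).
\end{equation}

\begin{theorem}[Strong error bound]\label{thm:main}
Assume (A) and (B). For $N$ large, \eqref{eq:match} has a solution with
$a=1+O(N^{-2})$ and $N'=N+O(1)$, which does not depend on $x_0$. There is a
coupling of $\bar X$ and $Y^{N'}$ such that, for all $T\ge1$ and $z\ge0$,
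\begin{equation}\label{eq:main}
\PP\Big(1\wedge\sup_{t\le T}\big|\bar X_t-Y^{N'}_{at}\big|
>\frac{C\log(NT)+z}{N}\Big)\le e^{-cz}.
\end{equation}
In case (A1) with bounded rates, ``$1\wedge$'' can be dropped. Then, almost
surely,
\begin{equation}\label{eq:as}
\sup_{t\le T}\big|\bar X_t-Y^{N'}_{at}\big|\le\frac{C\log(NT)+\Xi_N}{N}
\quad\text{for all }T\ge1,
\end{equation}
where $\E e^{c\,\Xi_N}\le C$.
\end{theorem}

Thus the precision $O(\log(N)/N)$ holds on every polynomial time scale. A
precision $\delta\ge C\log(N)/N$, with $\delta<1$, holds up to time
$e^{cN\delta}$.

\subsection{Optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (A) and (B). Fix $L_0>0$ and a neighbourhood of $\mathcal K$. Let $Y$ be
any continuous It\^o process whose drift and diffusion coefficient are bounded by
$L_0$ and $L_0/\sqrt N$ until it leaves this neighbourhood. There is $c>0$,
depending also on $L_0$ and the neighbourhood, such that
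\[
\PP\Big(\sup_{t\le T}|\bar X_t-Y_t|\le c\,\frac{\log(NT)}N\Big)\to0
\qquad(N\to\infty),
\]
uniformly over $1\le T\le e^{cN}$, over $Y$, and over all couplings.
\end{theorem}

Let $\langle g\rangle$ be the time average of $g$ along $\gamma$, and set
\[
\mu=\frac16\sum_kp_k^{-2}\big\langle\beta_k\,(\Gamma_k\cdot\nabla)^3\Theta\big\rangle .
\]

\begin{prop}[Need for the renormalization]\label{prop:nec}
Assume (A) and (B).

(i) If \eqref{eq:main} holds for some $a\in[1/2,2]$ and $N'\in[N/2,2N]$, then
both identities in \eqref{eq:match} hold up to $O(e^{-cN})$.

(ii) There is $\delta>0$ such that, if $\mu$ stays away from $0$ and
$T/N^3\to\infty$, then $\PP(\sup_{t\le T}|\bar X_t-Y^N_t|\le\delta)\to0$ under any
couplings. There are models satisfying (A2) and (B) with $\mu\ne0$.
\end{prop}

\section{Decomposition into blocks}\label{sec:blocks}

In Sections \ref{sec:blocks} and \ref{sec:gauss}, ``the process'' is either
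$\bar X$ or $Y^N$.

\subsection{The block chain}

We multiply the $\beta_k$ by $\varsigma^2$, where $\varsigma\ge0$ is smooth, has
compact support in $\mathcal O$, and equals $1$ near $\mathcal K$. This cut-off is
removed in Section \ref{sec:proofs}. In case (A1) we choose coordinates in which
$x\cdot Ax\le-\alpha|x|^2$ with $\alpha>0$. The process and the flow now stay in a
fixed ball, and the $\sqrt{\beta_k}$ are smooth.

Let $\theta$ be a smooth bounded real function which, near $x_*$, is the lift of
$\Theta$ with $\theta(x_*)=0$. For a large multiple $\tau_*$ of $T_0$, put
\[
\tau(y)=\tau_*-\theta(y),\qquad \phi^y_u=\phi_{\tau(y)u}(y),\qquad F(y)=\phi^y_1 .
\]
Then $\theta\circ F=0$ near $x_*$. Moreover
$DF(x_*)=D\phi_{\tau_*}(x_*)-b(x_*)\nabla\theta(x_*)^T$ tends to $0$ as
$\tau_*\to\infty$. We fix $\tau_*$ large, and then a closed ball $U$ of small
radius $r$ around $x_*$, so that $|DF(x_*)|\le1/8$, and $|DF|\le1/4$ and
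$\tau\ge1$ on $U$.

Let $U_N=U$, and let $\pi$ be the nearest-point projection onto $U$. For $\bar X$
in case (A2), let instead $U_N=U\cap N^{-1}\Z^\kappa$, and let $\pi$ be this
projection followed by rounding to a nearest point of $U_N$. Rounding moves a
point by $O(1/N)$.

The \emph{block} from $y\in U_N$ is the path $(V_u)_{u\in[0,1]}$, where $V_u$ is
the state at time $\tau(y)u$ of the process started at $y$. Its law is $\PP_y$.
The \emph{block chain} draws $V^{n+1}$ from $\PP_{y_n}$ and sets
\[
y_{n+1}=\pi(V^{n+1}_1),\qquad t_n=\sum_{i<n}\tau(y_i),\qquad
\mathcal F_n=\sigma(V^1,\dots,V^n).
\]
As long as $\pi$ has no effect, the concatenated blocks form a path of the
process. The phase is reset in each block, and all its fluctuations are recorded
by the clock $t_n$.

The first lemma is the finite-time bound of Kurtz (1978) and Chevallier et al.\
(2020), in the form that we need. It is proved in Appendix \ref{app:kurtz}.

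\begin{lemma}\label{lem:kurtz}
Let $(V_u)_{u\in[0,1]}$ start at $y$. Suppose that it has drift $\tau Ax$ and
jumps $\Gamma_k/N_k$ at rates $N_k\alpha_k(u,x)$, and put
$\tilde b=\tau Ax+\sum_k\Gamma_k\alpha_k$. Alternatively, suppose that it is a
diffusion with drift $\tilde b(u,x)$ and coefficients
$\Gamma_k\sqrt{\alpha_k/N_k}$. Assume that the $\alpha_k$ are bounded and that
$\sqrt{\alpha_k}$ and $\tilde b$ are Lipschitz in $x$, with constants $O(1)$. Let
$\tilde y$ solve $\tilde y'=\tilde b(u,\tilde y)$, $\tilde y_0=y$.

(i) For $1\le m\le N$, the bound $\|V-\tilde y\|\le C\ep\sqrt m$ is $m$-likely.

(ii) $V$ can be coupled with a $K$-dimensional Brownian motion $B$ so that the
following holds for $\log N\le m\le N$. If the $\bar\alpha_k(u)$ are deterministic
and $\sqrt{\bar\alpha_k(u)}=\sqrt{\alpha_k(u,\tilde y_u)}+O(\ep\sqrt m)$, then it
is $m$-likely that, for all $u$,
\[
V_u=y+\int_0^u\tilde b(u',V_{u'})\,du'
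+\ep\sum_k\Gamma_k\int_0^u\sqrt{\bar\alpha_k/p_k}\,dB^k+O(m/N).
\]
\end{lemma}

The next lemma, proved in Appendix \ref{app:contr}, gives contraction at all
distances, including those below the size of one jump.

\begin{lemma}\label{lem:contr}
If $\tau_*$ is large and $r$ is small, the chains started at $y,y'\in U_N$ can be
coupled so that $\E|V^1_1-V'^1_1|\le C|y-y'|$ and
$\E|y_n-y'_n|\le C\rho^n|y-y'|$. The constants $C$ and $\rho<1$ do not depend
on $r$.
\end{lemma}

\subsection{Mean and variance of the period}

For $y\in U$ let $\vartheta_u=\theta\circ\phi_{\tau(y)(1-u)}$, and define
\[
\sigma^2(y)=\tau(y)\int_0^1\sum_k\frac{\beta_k}{p_k}
(\Gamma_k\cdot\nabla\vartheta_u)^2(\phi^y_u)\,du,\qquad
\sigma_*=\sigma(x_*),\qquad \bar v(y)=\frac{\sigma^2(y)}{\sigma_*^2}.
\]
We have $\sigma_*>0$. Indeed, $Z=\nabla\Theta(\gamma(\cdot))$ is a non-zero
periodic solution of $Z'=-Db(\gamma)^TZ$. It cannot be orthogonal to all the
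$\Gamma_k$ in case (A2). In case (A1), orthogonality at all times would give
$Z'=-A^TZ$, which has no such solution. Taking $r$ small, we get
$1/2\le\bar v\le3/2$.

\begin{lemma}\label{lem:corr}
For $r$ small, there are numbers $\bar\tau,s$ and functions $\chi_1,\chi$ on $U_N$
with the following properties. For a block from $y$, with $y_1=\pi(V_1)$, put
\[
\xi=\frac{\theta(V_1)-\tau_*+\bar\tau+\chi_1(y_1)-\chi_1(y)}{s},\qquad
v=1+\chi(y)-\chi(y_1).
\]
(i) $\E_y\xi=0$ and $\E_y\xi^2=\E_yv$.

\noindent(ii) $|\chi_1|\le C/N$, $|\chi|\le1/8$, and
\[
|\chi(y)-\chi(y')|\le C(|y-y'|+\ep),\qquad
1+\chi(y)-\chi(\pi Fy)=\bar v(y)+O(\ep).
\]
(iii) $\bar\tau=\tau_*+\tau_1/N+O(N^{-2})$ and $s^2=\sigma_*^2/N+O(N^{-2})$, where
$\tau_1=O(1)$ is the same for both processes. For $Y^N$, both numbers are
continuous in $N$.
\end{lemma}

\begin{proof}
Let $P$ be the kernel of $(y_n)$. By Lemma \ref{lem:contr} it has a unique
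invariant law $\Pi$. For Lipschitz $g$, the function
$\mathcal Rg=\sum_{n\ge0}(P^ng-\Pi g)$ solves $(I-P)\mathcal Rg=g-\Pi g$, and
\[
\operatorname{Lip}(\mathcal Rg)\le C\operatorname{Lip}(g),\qquad
\|\mathcal Rg\|\le Cr\operatorname{Lip}(g).
\]
If $\operatorname{Lip}(g)=O(1)$ and $\|g\|=O(N^{-2})$, cutting the series at
$n=C\log N$ gives $\|\mathcal Rg\|=O(N^{-2}\log N)$.

For smooth $g$, apply Dynkin's formula to $g\circ\phi_{\tau(y)(1-u)}$, and then
once more to the resulting term of order $1/N$. This gives
\begin{equation}\label{eq:exp}
\E_yg(V_1)=g(Fy)+N^{-1}\mathcal Eg(y)+O(N^{-2}),
\end{equation}
where, for both processes,
\[
\mathcal Eg(y)=\frac{\tau(y)}2\int_0^1\sum_k\frac{\beta_k}{p_k}
(\Gamma_k\cdot\nabla)^2\big(g\circ\phi_{\tau(y)(1-u)}\big)(\phi^y_u)\,du .
\]
In particular $\mathcal E(\theta^2)=\sigma^2$. By Lemma \ref{lem:kurtz}(i),
$y_1=V_1$ outside an event of probability $Ce^{-cN}$. Hence $\E_y|y_1-Fy|^2$ and
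$\E_y(y_1-Fy)$ are $O(1/N)$. Stationarity gives first $\Pi|y-x_*|^2=O(1/N)$, and
then $(I-DF(x_*))\Pi(y-x_*)=O(1/N)$. Thus $\Pi g=g(x_*)+O(1/N)$ for smooth $g$.

Let $e_1(y)=\E_y\theta(V_1)=N^{-1}\mathcal E\theta(y)+O(N^{-2})$. It is Lipschitz
by Lemma \ref{lem:contr}. Set $\bar\tau=\tau_*-\Pi e_1$ and
\[
\chi_1=\mathcal Re_1=N^{-1}\mathcal R\mathcal E\theta+O(N^{-2}\log N).
\]
Then $\operatorname{Var}_y\chi_1(y_1)=O(N^{-3})$, and so
\[
e_2(y):=\operatorname{Var}_y\big(\theta(V_1)+\chi_1(y_1)\big)
=N^{-1}\sigma^2(y)+O(N^{-2}).
\]
This function is Lipschitz as well. Set $s^2=\Pi e_2$ and
\[
\chi=s^{-2}\mathcal Re_2=\mathcal R\bar v+O(N^{-1}\log N).
\]
The two Poisson equations are the identities in (i). The expansions in (iii) and
the first three bounds in (ii) follow from the displays. The last bound in (ii)
follows from $\E_yv=e_2(y)/s^2=\bar v(y)+O(1/N)$ and $\E_y|y_1-Fy|=O(\ep)$.
Finally, for the diffusion and Lipschitz $g$, $\E_yg(V_1)$ is continuous in $N$,
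uniformly in $y$. All the limits and series above converge uniformly in $N$, which
gives the continuity.
\end{proof}

The identities in (i) are exact. This is what allows exponentially many blocks.

\section{Gaussian approximation of the blocks and the clock}\label{sec:gauss}

Fix a reference point $\bar y\in U$, and define $\vartheta$ from $\bar y$. Put
$\bar\alpha_k(u)=\tau(\bar y)\beta_k(\phi^{\bar y}_u)$. For a continuous path $B$
in $\R^K$ started at $0$, the \emph{linearized block} is
$\mathcal G_{\bar y}(y,B)=\phi^{\bar y}+L$, where $L_0=y-\bar y$ and
\[
dL_u=\big[\tau(\bar y)Db(\phi^{\bar y}_u)L_u
+(\nabla\tau(\bar y)\cdot L_0)\,b(\phi^{\bar y}_u)\big]du
+\ep\sum_k\Gamma_k\sqrt{\bar\alpha_k/p_k}\,dB^k_u .
\]
The integrals are defined by parts, so $\|L\|\le C(|L_0|+\ep\|B\|)$. For $B=0$ we
have $L_1=DF(\bar y)L_0$. Define
\[
\psi_k(u)=\frac{\sqrt{\bar\alpha_k(u)/p_k}}{\sigma(\bar y)}\,
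\Gamma_k\cdot\nabla\vartheta_u(\phi^{\bar y}_u),\qquad
\Psi_{\bar y}=\int_0^{\cdot}\psi\,du,\qquad
g_{\bar y}(B)=\int_0^1\psi\cdot dB .
\]
The function $\psi$ has norm $1$ in $L^2$. So, for a Brownian motion $B$, the
variable $g_{\bar y}(B)$ is standard normal and independent of
$B^\perp=B-g_{\bar y}(B)\Psi_{\bar y}$.

Since $\theta\circ F=0$, variation of constants gives
$\nabla\theta(F\bar y)\cdot L_1=\ep\sigma(\bar y)g_{\bar y}(B)$. Suppose that
$1\le m\le N$, that $\|B\|=O(\sqrt m)$, and that $y-\bar y$ and $w-\bar v(\bar y)$
are $O(\ep\sqrt m)$, where $w>0$. Taylor's formula then shows that
\begin{equation}\label{eq:end}
\|V-\mathcal G_{\bar y}(y,B)\|=O(m/N)\quad\Longrightarrow\quad
\xi=\sqrt w\,g_{\bar y}(B)+O(\ep m).
\end{equation}

\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Assume (A) and (B). Let $y_0\in U_N$, $\bar y_0\in U$ and
$\bar y_n=F^n(\bar y_0)$. The block chain can be coupled with independent Brownian
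motions $B_1,B_2,\dots$ so that the following holds for every
$m\in[\log N,cN]$ with $|y_0-\bar y_0|\le\ep\sqrt m$. Outside an event of
probability $Ce^{-m/2}$, for all $n\le e^{m/2}$, we have $y_{n+1}=V^{n+1}_1$,
$\|V^{n+1}-\phi^{\bar y_n}\|\le C\ep\sqrt m$, and
\begin{gather}
\|V^{n+1}-\mathcal G_{\bar y_n}(y_n,B_{n+1})\|\le Cm/N,\label{eq:path}\\
\Big|t_{n+1}+\theta(y_0)-(n+1)\bar\tau
+s\sum_{i<n}\sqrt{\bar v(\bar y_i)}\,g_{\bar y_i}(B_{i+1})\Big|\le Cm/N.
\label{eq:clock}
\end{gather}
\end{theorem}

\subsection{Replacing one block}

Let $S\ge7/4$ and $\lambda\in\R$, and note that $v\in[3/4,5/4]$. Define
\[
h=\frac{\varphi_{S-v}(\lambda S-\xi)}{\varphi_S(\lambda S)},\qquad
Q=\frac{h}{\E_yh}\,\PP_y,\qquad D(S,\lambda)=\partial_\lambda\log\E_yh .
\]
Thus $Q$ is the law of the block given $\xi+W_{S-v}=\lambda S$, where $W$ is an
independent Brownian motion. For $w\in[3/4,5/4]$, let $\nu$ be the law of $B$
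given $\sqrt w\,g_{\bar y}(B)+W_{S-w}=\lambda S$. Under $\nu$, the part $B^\perp$
keeps its law, and $g_{\bar y}(B)$ is an independent normal variable with mean
$\lambda\sqrt w$ and variance $1-w/S$.

\begin{lemma}\label{lem:cond}
(i) For all $y\in U_N$, $S\ge7/4$ and $\lambda\in\R$, we have
$|D(S,\lambda)|\le C\ep(\lambda^2+1/S)$.

(ii) Let $S\in[7/4,9/4]$ and
$m_0=\log N+\lambda^2+N|y-\bar y|^2+N(w-\bar v(\bar y))^2$. There is a coupling of
$V\sim Q$ and $B\sim\nu$, measurable in the parameters, such that
\[
\PP\big(1\wedge\|V-\mathcal G_{\bar y}(y,B)\|>Cm/N\big)\le e^{-m}
\quad\text{for all }m\ge m_0 .
\]
\end{lemma}

The proof is in Appendix \ref{app:cond}. Part (i) lets us absorb one increment
$\xi$ into a Brownian future, with a correction that decays in time.

\begin{lemma}\label{lem:innov}
Let $S_0\ge7/4$ and $O_S=\xi+W_{S-v}$ for $S\ge S_0$, where $W$ is a Brownian
motion independent of the block. Then
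\[
\hat O_S=O_S-S\int_S^\infty D(S',O_{S'}/S')\,\frac{dS'}{S'^2}
\]
has the law of a standard Brownian motion restricted to $[S_0,\infty)$. Moreover,
\begin{equation}\label{eq:step}
|\hat O_S-O_S|\le C\ep\,S\int_S^\infty\frac{O_{S'}^2+S'}{S'^4}\,dS'.
\end{equation}
\end{lemma}

\begin{proof}
On $[S,\infty)$ the process $O$ has Brownian increments. The density of $O_S$ at
$\lambda S$, relative to $\varphi_S$, is $\E_yh$. Write
$H(1/S,\lambda)=\E_yh$. By \eqref{eq:h} below, $H$ is smooth and positive up to
$1/S=0$, and $H(0,0)=1$.

Time inversion preserves Wiener measure. Hence the law of $\Lambda_t=tO_{1/t}$ on
$[0,t]$ has density $H(t,\Lambda_t)$ with respect to Wiener measure, for every
$t\le1/S_0$. By Girsanov's theorem,
$\Lambda_t-\int_0^tD(1/t',\Lambda_{t'})\,dt'$ is a Brownian motion. Its time
inversion is $\hat O$. The bound \eqref{eq:step} follows from
Lemma \ref{lem:cond}(i).
\end{proof}

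\subsection{Proof of Theorem \ref{thm:gauss}}

Let $(\xi_n,v_n)$ be the variables of Lemma \ref{lem:corr} for the block $V^n$.
Put
\[
M_n=\xi_1+\dots+\xi_n,\qquad \iota_n=n-\chi(y_n),
\]
so that $\iota_{n+1}-\iota_n=v_{n+1}$. We also need a deterministic grid. Let
$n_0=\lceil\log N\rceil$, $j_0=\iota_0$, and
$j_n=n-\chi(\pi\bar y_{n\wedge n_0})$ for $n\ge1$. Both $\iota_n$ and $j_n$ are
within $1/8$ of $n$.

\medskip\noindent\emph{Step 1: construction.}
By backward induction from $n_{\max}=\lceil e^N\rceil$, we construct real Brownian
motions $W^n$ and paths $B^\perp_{n+1}$ with the law of $B^\perp$ for the reference
point $\bar y_n$. The induction hypothesis is that
\[
\mathcal F_n,\quad W^n,\quad B^\perp_{n+1},\ \dots,\ B^\perp_{n_{\max}}
\quad\text{are independent.}
\]
Start with any $W^{n_{\max}}$ independent of the chain. To pass from $n+1$ to $n$,
condition on $\mathcal F_n$ and put
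\[
w_n=j_{n+1}-\iota_n,\qquad S_n=j_{n+2}-\iota_n,\qquad
O^n_S=\xi_{n+1}+W^{n+1}_{S-v_{n+1}}\quad(S\ge S_n).
\]
Let $\lambda_n=O^n_{S_n}/S_n$. Given the whole path $O^n$, the block $V^{n+1}$ has
the law $Q$ with parameters $(y_n,S_n,\lambda_n)$. Using fresh randomness, draw
$\hat B$ from the coupling of Lemma \ref{lem:cond}(ii), with $\bar y=\bar y_n$ and
$w=w_n$. Set $B^\perp_{n+1}=\hat B^\perp$ and $\hat g_n=g_{\bar y_n}(\hat B)$.
Define $W^n=\hat O^n$ on $[S_n,\infty)$, and
\[
W^n_{w_n}=\sqrt{w_n}\,\big(\hat g_n-\lambda_n\sqrt{w_n}\big)
+\frac{w_n}{S_n}\hat O^n_{S_n}
=\sqrt{w_n}\,\hat g_n+\frac{w_n}{S_n}\big(\hat O^n_{S_n}-O^n_{S_n}\big).
\]
Fill in $[0,w_n]$ and $[w_n,S_n]$ with independent Brownian bridges.

Given $\mathcal F_n$, the variables $O^n$, $B^\perp_{n+1}$ and
$\hat g_n-\lambda_n\sqrt{w_n}$ are independent. The last one is centred normal
with variance $1-w_n/S_n$. Together with Lemma \ref{lem:innov}, this shows that
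$W^n$ is a Brownian motion. Only $\mathcal F_{n+1}$, $W^{n+1}$ and fresh
randomness were used, so the induction hypothesis holds for $n$.

Put $H^n(j)=M_n+W^n_{j-\iota_n}$, and
\[
g_n=\frac{H^0(j_{n+1})-H^0(j_n)}{\sqrt{j_{n+1}-j_n}},\qquad
B_{n+1}=g_n\Psi_{\bar y_n}+B^\perp_{n+1}.
\]
These are independent Brownian motions. Those beyond $n_{\max}$ are chosen
independently. The construction does not involve $m$.

\medskip\noindent\emph{Step 2: the good event.}
Let $n_*=\lceil e^{m/2}\rceil+1$. Each bound below is required for all $n<n_*$,
and together they fail with probability at most $Cn_*e^{-m}$.

By Lemma \ref{lem:kurtz}(i) and the contraction of $F$, no projection acts and
$\|V^{n+1}-\phi^{\bar y_n}\|\le C\ep\sqrt m$. Lemma \ref{lem:corr}(ii) then gives
$w_n=\bar v(\bar y_n)+O(\ep\sqrt m)$. Also $|\xi_{n+1}|\le C\sqrt m$. A union bound
over dyadic intervals gives $(O^n_S)^2\le CS(m+\log S)$ for all $S\ge S_n$. Hence
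$m_0\le Cm$ in Lemma \ref{lem:cond}(ii), and we may require
\begin{equation}\label{eq:hat}
\|V^{n+1}-\mathcal G_{\bar y_n}(y_n,\hat B)\|\le Cm/N,\qquad
\|\hat B\|\le C\sqrt m .
\end{equation}
For $j=\iota_n+S\ge j_{n+2}$ we have $H^{n+1}(j)=M_n+O^n_S$ and
$H^n(j)=M_n+\hat O^n_S$. So \eqref{eq:step} and \eqref{eq:end} give
\begin{equation}\label{eq:crude}
|H^n(j)-H^{n+1}(j)|\le C\ep\,\frac{m+\log(j-n)}{j-n},\qquad
|M_{n+1}-H^n(j_{n+1})|\le C\ep m .
\end{equation}

Summing the first bound over $n$ would lose a factor $m$. To avoid this, consider
for integers $1\le J\le2n_*$ the quadratic forms
\[
\mathcal Q_J(f)=\sum_{0\le k<J}(J-k)\int_J^\infty
\frac{(f(t)-f(j_k))^2}{(t-k)^4}\,dt .
\]
Split $f(t)-f(j_k)$ at $J$, and use
$\sum_{k<J}(J-k)(t-k)^{-4}\le C(t-J+1)^{-2}$. Hardy's inequality gives
\[
\mathcal Q_J(f)\le C\int_J^\infty\frac{(f(t)-f(J))^2}{(t-J)^2}\,dt
+C\sum_{k<J}\frac{(f(J)-f(j_k))^2}{(J-k)^2}\le C\int f'^2 .
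\]
Thus $\sqrt{\mathcal Q_J}$ is $C$-Lipschitz in the Cameron--Martin norm. Since
$H^0$ is a Brownian motion, $\E\mathcal Q_J(H^0)\le C\sum_{k<J}(J-k)^{-1}\le Cm$.
By (T3), we may also require $\mathcal Q_J(H^0)\le Cm$ for all these $J$.

\medskip\noindent\emph{Step 3: summing the corrections.}
Let $\delta_n=\max_{k\le n}\sup_{j\ge j_{k+1}}|H^k(j)-H^0(j)|$. For
$k\le n<n_*$ and $t\ge j_{k+2}$, \eqref{eq:crude} gives
\[
|H^{k+1}(t)-M_k|\le|H^0(t)-H^0(j_k)|+2\delta_n+C\ep m .
\]
Insert this in \eqref{eq:step} and sum over $k\le n$. For $j_{n+2}\le j\le2n_*$
and $J=\lfloor j\rfloor\ge n+1$, we obtain
\[
|H^{n+1}(j)-H^0(j)|\le C\ep\Big(\mathcal Q_J(H^0)+\sum_{k\le n}\frac1{j-k}
+(\delta_n+\ep m)^2\sum_{k\le n}\frac1{(j-k)^2}\Big).
\]
For $j>2n_*$, the sum of the first bounds in \eqref{eq:crude} is $O(\ep m)$. Hence
$\delta_{n+1}\le C_*\ep(m+\delta_n^2)$ for some constant $C_*$. Since $\delta_0=0$,
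induction gives $\delta_n\le2C_*\ep m$ for all $n\le n_*$, provided that
$4C_*^2m\le N$. In particular,
\begin{equation}\label{eq:MH}
M_n=H^0(j_n)+O(\ep m).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $d_n=\sqrt{j_{n+1}-j_n}-\sqrt{\bar v(\bar y_n)}$. By Lemma \ref{lem:corr}(ii),
$d_0=O(\ep\sqrt m)$ and $d_n=O(\ep)$ for $1\le n<n_0$. For $n\ge n_0$ we have
$j_{n+1}-j_n=1$, so $d_n=O(4^{-n})$.

From \eqref{eq:MH} and \eqref{eq:end} we get $g_n=\hat g_n+O(\ep m)$. Thus
$\|B_{n+1}-\hat B\|=O(\ep m)$, and \eqref{eq:hat} gives \eqref{eq:path}.

Next, $\sum d_n^2\le C\ep^2m$, so it is $m$-likely that
$\sup_n|\sum_{i<n}d_ig_i|\le C\ep m$. Then
$M_n=\sum_{i<n}\sqrt{\bar v(\bar y_i)}\,g_i+O(\ep m)$. When no projection acts,
the definition of $\xi$ gives
\[
t_{n+1}=(n+1)\bar\tau-\theta(y_0)-sM_n+O(1/N).
\]
Since $s=O(\ep)$, this proves \eqref{eq:clock}. \qed

\section{Comparison of the jump process and the diffusion}\label{sec:proofs}

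\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:corr}(iii), $(\bar\tau/s)^2=N\tau_*^2/\sigma_*^2+O(1)$ for both
processes, and for the diffusion this quantity is continuous in $N$. So there is
$N'=N+O(1)$ for which $Y^{N'}$ and $\bar X$ have the same ratio $\bar\tau/s$. With
$a=\bar\tau(Y^{N'})/\bar\tau(\bar X)=1+O(N^{-2})$, we obtain \eqref{eq:match}.

\emph{The coupling.} Choose $1\le t_*\le C$ such that $\bar y_0=\phi_{t_*}(x_0)$
is within $r/2$ of $x_*$. On $[0,t_*]$, couple both processes with the same
Brownian motion by Lemma \ref{lem:kurtz}(ii). Start the two block chains at the
projections $y^X_0,y^Y_0$ of the end points. Couple them with the same sequence
$(B_n)$ by Theorem \ref{thm:gauss}. The concatenated paths are paths of the
original processes until the cut-off or the projection first acts. After that
time, each process is continued with its own dynamics.

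\emph{The error.} Let $C\log N\le m\le cN$. The following estimates hold together,
for all $n\le e^{m/2}$, outside an event of probability $e^{-m/4}$.

By Lemma \ref{lem:kurtz} and Gr\"onwall's lemma, the two paths differ by $O(m/N)$
on $[0,t_*]$, and both end within $C\ep\sqrt m$ of $\bar y_0$. Here and below,
$N^{-1/2}-N'^{-1/2}=O(N^{-3/2})$ multiplies Brownian terms of size $O(\sqrt m)$,
and is negligible. Apply Theorem \ref{thm:gauss} with a constant multiple of $m$.
Neither the cut-off nor the projection acts, and \eqref{eq:path} gives
\[
|y^X_{n+1}-y^Y_{n+1}|\le\tfrac14|y^X_n-y^Y_n|+Cm/N .
\]
So the starting points of corresponding blocks differ by $O(m/N)$. By
\eqref{eq:path} again, so do the whole blocks. By \eqref{eq:clock} and
\eqref{eq:match}, $t^Y_n-at^X_n=O(m/N)$.

Hence for each $t\le e^{m/4}$ there is $t'=at+O(m/N)$ with
$|\bar X_t-Y^{N'}_{t'}|\le Cm/N$. By (T1) and a union bound, $Y^{N'}$ moves by
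$O(m/N)$ on every time interval of length $O(m/N)$ in this range. We have proved
\begin{equation}\label{eq:level}
\PP\Big(1\wedge\sup_{t\le e^{m/4}}|\bar X_t-Y^{N'}_{at}|>Cm/N\Big)\le e^{-m/4}.
\end{equation}
For $m\ge cN$ this is trivial once $C$ is enlarged. Taking $m=C\log(NT)+cz$ gives
\eqref{eq:main}.

\emph{Bounded rates.} Assume (A1) with bounded rates, and let $m\ge cN$. On a unit
time interval, it is $m$-likely that $\bar X$ has at most $Cm$ jumps and that the
martingale part of $Y^{N'}$ varies by at most $Cm/N$. Since $e^{At}$ decays
exponentially, both processes are then $O(m/N)$ on the time range in
\eqref{eq:level}. So \eqref{eq:level} holds without ``$1\wedge$''. A union bound
over $T=2^i$ gives \eqref{eq:as}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We look for a burst of jumps, as in the classical lower bound for the KMT rate.
By Theorem \ref{thm:gauss}, $\bar X$ stays in any given neighbourhood of
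$\mathcal K$ up to a time $e^{cN}$, with probability tending to $1$. So we may stop
$Y$ when it leaves its neighbourhood.

Let $\delta=c\log(NT)/N$, and cut time into intervals of length $\delta/L$, with
$L\ge2$ to be chosen. Pick $k$ with $\Gamma_k\neq0$, and let
$n=\lceil5N_k\delta/|\Gamma_k|\rceil$. Suppose that $\bar X$ is close to
$\mathcal K$ at the start of an interval. The conditional probability that it
makes exactly $n$ jumps in the interval, all of type $k$, is at least
\[
e^{-CN\delta/L}\,\frac{(c_0N\delta/L)^n}{n!}\ge L^{-C_1N\delta},
\]
where $c_0$ and $C_1$ do not depend on $L$. For $L$ large, $\bar X$ then moves by
at least $4\delta$. So, with probability tending to $1$, this happens in one of
the first $\ell=\lceil L^{2C_1N\delta}\rceil$ intervals.

By (T1), the probability that $Y$ moves by $2\delta$ or more in one of these
intervals is at most $C\ell e^{-c_1LN\delta}$. This tends to $0$ if $L$ is fixed
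large enough. Finally choose $c$ so small that $\ell\le2\sqrt{NT}$. Then
$\ell\delta/L\le T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
After a bounded time, both processes stay near $\gamma$ up to time $e^{cN}$,
outside an event of exponentially small probability. Lift their phases $\Theta$ to
$\R$. There is $\delta>0$ such that, as long as the paths are $\delta$-close, the
lifted phases differ by $O(1)$.

(i) During the $n$-th block the lifted phase is $n\tau_*+O(1)$. So \eqref{eq:main}
implies $t^Y_n-at^X_n=O(1)$ for $n=\lfloor e^{c'N}\rfloor$ with $c'$ small, outside
an event of exponentially small probability. By \eqref{eq:clock}, each clock is
within $O(1)$ of a normal variable with mean $n\bar\tau$ and standard deviation
$s\varkappa_n$. Here $\varkappa_n\asymp\sqrt n$ is the same for both. These
standard deviations are exponentially large. Hence, after the clock of $\bar X$ is
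multiplied by $a$, the two normal distribution functions are uniformly
$O(e^{-cN})$ apart. This gives the claim.

(ii) For smooth $g$, the equation $b\cdot\nabla f=\langle g\rangle-g$ has near
$\gamma$ the smooth solution
\[
f(x)=\int_0^\infty\big[g(\phi_tx)-g(\gamma(\Theta(x)+t))\big]dt
+\int_0^{\Theta(x)}\big[\langle g\rangle-g(\gamma(t))\big]dt .
\]
Let $L_i=\frac1{i!}\sum_kp_k^{1-i}\beta_k(\Gamma_k\cdot\nabla)^i$. The generator
of $Y^N$ is $b\cdot\nabla+N^{-1}L_2$. That of $\bar X$ has the additional terms
$N^{-2}L_3+O(N^{-3})$. Let $f_1$ be the solution for $g=L_2\Theta$. Let $f_2$ be
the solution for $g=L_2f_1$ in the case of $Y^N$, and for $g=L_2f_1+L_3\Theta$ in
the case of $\bar X$.

Each generator maps $\Theta+f_1/N+f_2/N^2$ to a constant plus $O(N^{-3})$, and the
two constants differ by $\mu/N^2$. We may assume $T\le N^4$. At time $T$, the
lifted phases then differ by
\[
\mu T/N^2+O_{\PP}\big(1+T/N^3+\sqrt{T/N}\big),
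\]
which diverges in probability.

For an example, realize the planar field $b(z)=(1+\mathrm i-|z|^2)z$ near the unit
circle by positive rates for the jumps $\pm(1,0)$ and $\pm(0,1)$. Here
$\Theta=\arg z$. Add the jumps $(2,0)$ and $(-1,0)$, with rates $\beta$ and
$2\beta$. This leaves $b$ unchanged and adds
$\langle\beta\operatorname{Im}(2z^{-3})\rangle$ to $\mu$. So $\mu\ne0$ for a
suitable smooth $\beta>0$.
\end{proof}

\section*{Conclusions}

Near a hyperbolic stable cycle, the diffusion \eqref{eq:sde} follows the
trajectories of the network at the best possible rate during exponentially many
periods, once two scalars are adjusted. At this precision the third and higher
cumulants of the spiking noise matter only through the mean and the variance of
the period. By Theorem \ref{thm:gauss}, the completion times of the blocks form a
Gaussian random walk at the same precision.

The constants $a$ and $N'$ are characterized by \eqref{eq:match} but are not given
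in closed form. We have not evaluated $\mu$ for the rate functions simulated by
Chevallier et al.\ (2020), and hyperbolicity of the cycle is an assumption that
has to be checked in each model. The coupling looks into the future, so it
compares laws on path space and does not provide an online algorithm.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Agathe-Nerine, Z. (2023). Stability of wandering bumps for Hawkes processes
interacting on the circle. arXiv:2307.05982.
\item Barbour, A., Brightwell, G. and Luczak, M. (2025). Convergence to equilibrium
for density dependent Markov jump processes. arXiv:2505.12926.
\item Berkes, I., Liu, W. and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady
approximation under dependence. \emph{Ann. Probab.} 42.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central
limit theorems. \emph{Ann. Probab.} 10.
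\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30.
\item Bressloff, P. C. and MacLaurin, J. N. (2020). Phase reduction of stochastic
biochemical oscillators. \emph{SIAM J. Appl. Dyn. Syst.} 19; arXiv:1810.07851.
\item Chevallier, J., Melnykova, A. and Tubikanec, I. (2020). Theoretical analysis
and simulation methods for Hawkes processes and their diffusion approximation.
arXiv:2003.10710.
\item Ditlevsen, S. and L\"ocherbach, E. (2017). Multi-class oscillating systems of
interacting neurons. \emph{Stochastic Process. Appl.} 127.
\item Eberle, A. (2016). Reflection couplings and contraction rates for diffusions.
\emph{Probab. Theory Related Fields} 166.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions:
quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\item Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes:
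Characterization and Convergence}. Wiley.
\item Giacomin, G., Poquet, C. and Shapira, A. (2018). Small noise and long time
phase diffusion in stochastic limit cycle oscillators.
\emph{J. Differential Equations} 264.
\item Guckenheimer, J. (1975). Isochrons and phaseless sets.
\emph{J. Math. Biol.} 1.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial
sums of independent RV's, and the sample DF. I.
\emph{Z. Wahrsch. Verw. Gebiete} 32.
\item Kurtz, T. G. (1978). Strong approximation theorems for density dependent
Markov chains. \emph{Stochastic Process. Appl.} 6.
\item Lu\c{c}on, E. and Poquet, C. (2021). Periodicity and longtime diffusion for
mean field systems in $\R^d$. arXiv:2107.02473.
\item Merlev\`ede, F. and Rio, E. (2015). Strong approximation for additive
functionals of geometrically ergodic Markov chains.
\emph{Electron. J. Probab.} 20.
\item Minas, G. and Rand, D. A. (2017). Long-time analytic approximation of large
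stochastic oscillators: simulation, analysis and inference.
\emph{PLoS Comput. Biol.} 13.
\item Prodhomme, A. (2023). Strong Gaussian approximation of metastable
density-dependent Markov chains on large time scales.
\emph{Stochastic Process. Appl.} 160; arXiv:2010.06861.
\item Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} 36.
\item van de Geer, S. (1995). Exponential inequalities for martingales, with
application to maximum likelihood estimation for counting processes.
\emph{Ann. Statist.} 23.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:kurtz}}\label{app:kurtz}

The martingale part of $V$ has jumps and bracket $O(1/N)$. So (i) follows from
(T1) and Gr\"onwall's lemma.

For a diffusion, take for $B$ its driving noise. The remainder in (ii) is then a
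continuous martingale. Its bracket is $O(m/N^2)$ as long as
$|V-\tilde y|\le C\ep\sqrt m$, and (T1) applies.

For a jump process, let $V^\circ$ be the diffusion with the same $\tilde b$ and
$\alpha_k$, driven by $B$. By Knight's theorem on orthogonal martingales, there
are independent Brownian motions $W^k$ with
\[
\int_0^u\sqrt{N_k\alpha_k(u',V^\circ_{u'})}\,dB^k
=W^k\Big(N_k\int_0^u\alpha_k(u',V^\circ_{u'})\,du'\Big).
\]
Attach independent Poisson processes $\mathcal P^k$ to them by (T2). Build $V$ with
the jump counts $\mathcal P^k(N_k\int_0^u\alpha_k(u',V_{u'})\,du')$. Since
$m\ge\log N$, it is $m$-likely that, for all $t,t'\le CN$,
\[
|\mathcal P^k_t-t-W^k_t|\le Cm,\qquad
|W^k_t-W^k_{t'}|\le C\sqrt{m(1+|t-t'|)} .
\]
Let $d=N\|V-V^\circ\|$. The two time changes differ by at most $Cd$, so
Gr\"onwall's lemma gives $d\le C(m+\sqrt{m(1+d)})$. Hence $d\le Cm$, and (ii)
passes from $V^\circ$ to $V$. \qed

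\subsection{Proof of Lemma \ref{lem:contr}}\label{app:contr}

We couple two blocks in the time $u\in[0,1]$. Diffusions use the same noise. Jump
processes share their jumps of type $k$ at the smaller of the two rates. Let
$\Delta=V-V'$, $\tau=\tau(y)$ and $\tau'=\tau(y')$.

Unshared jumps occur at rate at most $CN(|\Delta_u|+|\Delta_0|)$. Gr\"onwall's
lemma therefore gives
\[
\E|\Delta_u|\le C|\Delta_0|,\qquad
\E|\Delta_u|^2\le C(|\Delta_0|^2+|\Delta_0|/N),
\]
and the martingale part of $\Delta$ has variance at most $C|\Delta_0|/N$. For
diffusions, $|\Delta_0|/N$ is replaced by $|\Delta_0|^2/N$. With
$\gamma_u=\gamma(\tau_*u)$, the drift of $\Delta$ is
\[
\tau_*Db(\gamma_u)\Delta_u+(\nabla\tau(x_*)\cdot\Delta_0)\,b(\gamma_u)
+O\big((r+|V_u-\gamma_u|+|V'_u-\gamma_u|)(|\Delta_u|+|\Delta_0|)\big).
\]
The linear part maps $\Delta_0$ to $DF(x_*)\Delta_0$. The first factor of the
remainder is $O(r+\ep)$ in $L^2$. For $r$ small, we get
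$\E|\Delta_1|\le|\Delta_0|/2$ for diffusions, which settles that case.

For jump processes, let $d=N|y-y'|$ and $d_1=N|y_1-y_1'|$. We get
$\E d_1\le d/4+C\sqrt d+C$. So there is a constant $d_*$ with $\E d_1\le d/2$ for
$d>d_*$. We claim that for $0<d\le d_*$ there is a coupling with
\begin{equation}\label{eq:small}
N\E|\Delta_1|+\E d_1\le Cd,\qquad \PP(d_1\le d/2)\ge e^{-C_1d}.
\end{equation}

In case (A1) we keep the same coupling. Before the first unshared jump,
$\Delta'=\tau A\Delta+(\tau-\tau')AV'$. Hence
$|\Delta_u|\le(e^{-\alpha\tau u}+C_0/\tau)|\Delta_0|$, where $C_0$ does not depend
on $\tau_*$. For $\tau_*$ large, this is at most $2|\Delta_0|$ for all $u$, and at
most $|\Delta_0|/2$ for $u=1$. The first unshared jump thus has rate at most
$C_1d$, and \eqref{eq:small} follows.

In case (A2) we have $d\ge1$. We keep the coupling until $u=1-1/N$, and then let
the blocks move independently. With probability bounded below, no unshared jump
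has occurred by that time and both blocks are near $x_*$. Their difference is then
$N^{-1}\sum_k(n'_k-n_k)\Gamma_k$, with bounded integers $n_k,n'_k\ge0$. All rates
are of order $N$. So, with probability bounded below, the blocks now make exactly
$n_k$ and $n_k'$ jumps of each type $k$, and meet. This proves \eqref{eq:small}.

Let $f(d)=1-e^{-4C_1d}+\zeta d$ with $\zeta>0$ small. For $d\le d_*$,
\eqref{eq:small} gives
\[
\E f(d_1)\le1-e^{-3C_1d}+C\zeta d\le\rho f(d)
\]
for some $\rho<1$. For $d>d_*$, Jensen's inequality gives
$\E f(d_1)\le f(d/2)\le f(d)-\zeta d/2\le\rho f(d)$, after increasing $\rho<1$ if
necessary. Since $f(d)\asymp d$, iteration proves the lemma. \qed

\subsection{Two lemmas on Gaussian measures}

In this subsection $\nu$ is a Gaussian measure on a separable Banach space, with
Cameron--Martin unit ball $\mathcal H$.

\begin{lemma}\label{lem:G1}
Let $R\ge0$ satisfy $\int e^{c_0R^2}d\nu\le2$, and let $\zeta>0$. Let
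$\nu'=e^q\nu$ be a probability measure with $|q|\le\zeta(1+\zeta+R)$. Then $\nu'$
and $\nu$ can be coupled so that the difference lies in $C\zeta\mathcal H$ almost
surely, where $C$ depends only on $c_0$.
\end{lemma}

\begin{proof}
If $\nu(E)=e^{-l}$, then $\nu(R>C\sqrt{1+l}+t\mid E)\le e^{-c_0t^2}$. Integrating
this tail, and using Jensen's inequality for the lower bound, we get
\begin{equation}\label{eq:ratio}
\big|\log\nu'(E)-\log\nu(E)\big|\le C\zeta(1+\zeta+\sqrt l).
\end{equation}
Write $\nu(E)=\Phi(x)$, and let $\rho=L\zeta$ with $L$ large. Recall that
$(\log\Phi)'(t)\ge c(1+|t|)$ for $t\le0$.

If $x\le-\rho$, then $\log\Phi(x+\rho)-\log\Phi(x)\ge c\rho(1+|x|)$. This exceeds
the right-hand side of \eqref{eq:ratio}, so $\nu'(E)\le\Phi(x+\rho)$.

If $x>-\rho$, then $\log\Phi(-x)-\log\Phi(-x-2\rho)\ge c\rho(1+\rho+x^+)$.
Applying \eqref{eq:ratio} to $E^c$ gives $\nu'(E^c)\ge\Phi(-x-2\rho)$.

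In both cases $\nu'(E)\le\Phi(x+2\rho)\le\nu(E+2\rho\mathcal H)$ by (T3). Since
$\mathcal H$ is compact, (T4) applies.
\end{proof}

The next lemma merges couplings that depend on the precision into a single one.

\begin{lemma}\label{lem:G2}
Let $Q$ be a law on a Polish space and $0<\delta\le1$. Let $\Delta(V,B)\ge0$ be
bounded and continuous, with $\Delta(V,B+f)\le\Delta(V,B)+1$ for
$f\in\delta\mathcal H$. Let $m_0\ge\log(1/\delta)$. Suppose that for each
$m\ge m_0$ some coupling of $Q$ and $\nu$ satisfies $\PP(\Delta>m)\le e^{-m}$. Then
one coupling satisfies $\E e^{\Delta/2}\le Ce^{m_0/2}$, with $C$ universal.
\end{lemma}

\begin{proof}
By duality, it suffices to bound $\int f_1\,dQ-\int f_2\,d\nu$ for bounded
continuous functions with $f_1(V)-f_2(B)\le e^{\Delta(V,B)/2}$. We may assume that
$f_2$ has median $0$.

Let $z=e^{(m+1)/2}\ge z_0=e^{(m_0+1)/2}$. If $B\in\{f_2\le t\}+\delta\mathcal H$
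and $\Delta(V,B)\le m$, then $f_1(V)\le t+z$. By (T3), enlarging a set of measure
$p$ by $\delta\mathcal H$ adds measure at least $\rho\min(p,1-p)$, where
$\rho=c\delta\le1/2$. Therefore
\begin{align*}
Q(f_1>t+z)&\le(1-\rho)\,\nu(f_2>t)+e/z^2 &&(t\ge0),\\
Q(f_1\le t+z)&\ge(1+\rho)\,\nu(f_2\le t)-e/z^2 &&(t<0).
\end{align*}
Take $z=z_0+\rho|t|/2$ and integrate in $t$. Since
$(1+\rho/2)(1-\rho)\le1\le(1-\rho/2)(1+\rho)$, we obtain
\[
\int(f_1-z_0)^+dQ\le\int f_2^+d\nu+\frac{C}{\rho z_0},\qquad
\int(f_1-z_0)^-dQ\ge\int f_2^-d\nu-\frac{C}{\rho z_0}.
\]
So $\int f_1\,dQ-\int f_2\,d\nu\le z_0+C/(\delta z_0)\le Ce^{m_0/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cond}}\label{app:cond}

With $\tilde\xi=\xi-\lambda v$, a direct computation gives
\begin{equation}\label{eq:h}
h=\Big(1-\frac vS\Big)^{-1/2}
\exp\Big(\lambda\xi-\frac{\lambda^2v}2-\frac{\tilde\xi^2}{2(S-v)}\Big),\qquad
D(S,\lambda)=\E_Q\frac{S\tilde\xi}{S-v}.
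\end{equation}
Since $|\xi|\le C\sqrt N$, part (i) is immediate for $|\lambda|\ge\sqrt N$. In
Steps 1 and 2 we assume $|\lambda|\le\sqrt N$, and we put
$\eta=\ep(1+\lambda^2)$.

\medskip\noindent\emph{Step 1: an exponential tilt.}
Let $\tau=\tau(y)$, and define $\vartheta$ from $y$. We have $\vartheta_0(y)=0$ and
$(\partial_u+\tau b\cdot\nabla)\vartheta=0$. Let $s\mathcal M$ be the martingale
part of $\vartheta_u(V_u)$. Then $\xi=\mathcal M_1+O(\ep)$, with a deterministic
bound. The bracket of $\mathcal M$ has density $q(u,V_u)+O(1/N)$, where
\[
q=\frac{\tau}{\sigma_*^2}\sum_k\frac{\beta_k}{p_k}
(\Gamma_k\cdot\nabla\vartheta_u)^2,\qquad
\int_0^1q(u,\phi^y_u)\,du=\bar v(y).
\]
In the jump case, the jumps of $\mathcal M$ are
$J_k(u,x)=(\vartheta_u(x+\Gamma_k/N_k)-\vartheta_u(x))/s$. These functions and
their Lipschitz constants are $O(\ep)$.

Let $\tilde\PP$ have density
$\exp(\lambda\mathcal M_1-\int_0^1\Lambda(u,V_u)\,du)$ with respect to $\PP_y$.
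Here $\Lambda=\tau\sum_kN_k\beta_k(e^{\lambda J_k}-1-\lambda J_k)$ in the jump
case. In the diffusion case, $\Lambda$ is $\lambda^2/2$ times the density of the
bracket. In both cases $\Lambda$ is $C\lambda^2$-Lipschitz in $x$. Under
$\tilde\PP$, the jump rates are multiplied by $e^{\lambda J_k}$, or the diffusion
acquires an extra drift. Lemma \ref{lem:kurtz} applies, with
\begin{equation}\label{eq:drift}
\tilde b=\tau b+\frac{\ep\lambda\tau}{\sigma_*}\sum_k\frac{\beta_k}{p_k}
(\Gamma_k\cdot\nabla\vartheta_u)\,\Gamma_k+O(\ep\eta).
\end{equation}

Let $R=1+\sqrt N\|V-\tilde y\|$. Since $R\le C\sqrt N$, Lemma \ref{lem:kurtz}(i)
gives $\tilde\E e^{cR^2}\le2$. Let $\tilde{\mathcal M}$ be the
$\tilde\PP$-martingale part of $\mathcal M$. Subtracting the equations for
$\vartheta_u(V_u)$ and $\vartheta_u(\tilde y_u)$ shows that
$\|\tilde{\mathcal M}\|\le CR$. Moreover $\|V-\phi^y\|\le C\ep(R+|\lambda|)$, and
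\[
\mathcal M_1=\tilde{\mathcal M}_1+\lambda\int_0^1q(u,V_u)\,du+O(\eta).
\]
With Lemma \ref{lem:corr}(ii), this yields
\begin{equation}\label{eq:tilt}
v=\bar v(y)+O\big(\ep(R+|\lambda|)\big),\qquad
\tilde\xi=\tilde{\mathcal M}_1+O(\eta+\ep|\lambda|R).
\end{equation}
Also, $v$ is within $O(\ep R)$ of a constant, and $\int\Lambda(u,V_u)\,du$ is
within $O(\ep\lambda^2R)$ of a constant. By \eqref{eq:h}, $Q$ is therefore
proportional to $\mathcal W\,\tilde\PP$, where
\begin{equation}\label{eq:W}
\mathcal W=\exp\Big(-\frac{\tilde\xi^2}{2(S-v)}+O(\eta R)\Big).
\end{equation}

Finally, let $G$ be standard normal, and let $f$ satisfy
$|f''(x)|+|f'''(x)|\le Ce^{2|x|}$. Then
\begin{equation}\label{eq:clt}
\big|\tilde\E f(\tilde{\mathcal M}_1)-\E f\big(\sqrt{\bar v(y)}\,G\big)\big|
\le C\ep(1+|\lambda|).
\end{equation}
To see this, apply It\^o's formula along $\tilde{\mathcal M}$ to the convolution
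of $f$ with the centred normal law of variance
$\int_u^1q(u',\phi^y_{u'})\,du'$. The density of the bracket differs from
$q(u,\phi^y_u)$ by $O(\ep(R+|\lambda|))$. The third-order remainder has total
expectation $O(N\ep^3)=O(\ep)$.

\medskip\noindent\emph{Step 2: proof of (i).} We distinguish three cases.

Suppose $\eta\ge1$. By \eqref{eq:tilt}, $|\tilde\xi|\le C(R+\eta)$, so Jensen's
inequality gives $\tilde\E\mathcal W\ge e^{-C\eta^2}$. Hence
$\E_Qe^{cR^2/2}\le e^{C\eta^2}$, and $\E_QR\le C\eta$. Thus
$|D|\le C\eta\le C\ep\lambda^2$.

Suppose $\eta\le1\le|\lambda|$. Let
$f(x)=\frac{Sx}{S-\bar v(y)}\exp\big(-\frac{x^2}{2(S-\bar v(y))}\big)$. By
\eqref{eq:tilt} and \eqref{eq:W},
\[
\frac{S\tilde\xi}{S-v}\,\mathcal W=f(\tilde{\mathcal M}_1)+O(\eta e^{CR}),\qquad
\tilde\E\mathcal W\ge c .
\]
The function $f$ is odd, so \eqref{eq:clt} gives $|D|\le C\eta\le C\ep\lambda^2$.

Suppose $|\lambda|\le1$. We work under $\PP_y$, so that \eqref{eq:tilt} and
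\eqref{eq:clt} are used with tilt $0$. Clearly $\E_yh\ge c$. Taylor's formula in
$(\lambda,1/S)$ gives
\[
\partial_\lambda h=\xi+\lambda(\xi^2-v)+(\lambda^2+1/S)\,f(\xi,v).
\]
Here $f$ and its derivatives up to order $3$ are $O(e^{2|\xi|})$, uniformly in
$\lambda$, $S$ and $v\in[1/2,3/2]$. The first two terms have mean zero by
Lemma \ref{lem:corr}(i). If $(\xi,v)$ is replaced by
$(\sqrt{\bar v(y)}G,\bar v(y))$, then $\E h=1$ for all $\lambda$. Hence
$\E f(\sqrt{\bar v(y)}G,\bar v(y))=0$. By \eqref{eq:tilt} and \eqref{eq:clt},
$\E_yf(\xi,v)=O(\ep)$. This proves (i).

\medskip\noindent\emph{Step 3: proof of (ii) for a given $m$.}
Let $m_0\le m\le cN$ and $\zeta=\ep m$, so that $\eta\le2\zeta$ and
$\zeta^2\le cm$. Write $g=g_{\bar y}$ and $\Psi=\Psi_{\bar y}$. Under $\tilde\PP$,
couple $V$ with a Brownian motion $B$ by Lemma \ref{lem:kurtz}(ii), using the
$\bar\alpha_k$ of Section \ref{sec:gauss}. There is an event $\Omega$ with
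$\tilde\PP(\Omega^c)\le e^{-8m}$ on which the expansion of that lemma holds and
$\|B\|\le C\sqrt m$.

On $\Omega$, Gr\"onwall's lemma gives $R\le C(1+\zeta+\|B\|)$, and so
$\|V-\phi^{\bar y}\|\le C\ep\sqrt m$. Along $V$, the extra drift in
\eqref{eq:drift} equals
\[
\ep\lambda\sqrt w\sum_k\Gamma_k\sqrt{\bar\alpha_k/p_k}\;\psi_k+O(m/N).
\]
Linearizing $\tau(y)b(V)$ and using Gr\"onwall's lemma again, we get on $\Omega$
\begin{equation}\label{eq:lin}
\big\|V-\mathcal G_{\bar y}(y,B+\lambda\sqrt w\,\Psi)\big\|\le Cm/N .
\end{equation}
By \eqref{eq:tilt} and \eqref{eq:end}, we also have $v=w+O(\ep\sqrt m)$ and
$\tilde\xi=\sqrt w\,g(B)+O(\zeta)$ on $\Omega$.

Let $\mathcal W_0=\exp\big(-\frac{w\,g(B)^2}{2(S-w)}\big)$. Let $\mathcal W'$ equal
$\mathcal W$ on $\Omega$ and $\mathcal W_0$ elsewhere. By \eqref{eq:W} and the
last estimates,
\begin{equation}\label{eq:WW}
|\log(\mathcal W'/\mathcal W_0)|\le C\zeta(1+\zeta+\|B\|)\quad\text{everywhere.}
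\end{equation}
We view $Q$ as the law proportional to $\mathcal W\,\tilde\PP$ on the joint space
of $(V,B)$. Let $Q'$ be the law proportional to $\mathcal W'\,\tilde\PP$. We have
\[
\tilde\E\mathcal W'\ge e^{-C(1+\zeta^2)},\qquad
\tilde\E(\mathcal W^2+\mathcal W'^2)\le e^{C(1+\zeta^2)} .
\]
If $c$ is small, the Cauchy--Schwarz inequality shows that $Q$ and $Q'$ both give
mass at most $e^{-2m}$ to $\Omega^c$. They coincide conditionally on $\Omega$. So
their distance in total variation is at most $2e^{-2m}$.

Let $\nu_0$ be Wiener measure weighted by $\mathcal W_0$ and normalized. It is the
centred Gaussian measure whose translate by $\lambda\sqrt w\,\Psi$ is $\nu$. By
\eqref{eq:WW}, the law of $B$ under $Q'$ has a log-density
$O(\zeta(1+\zeta+\|B\|))$ with respect to $\nu_0$. Lemma \ref{lem:G1} couples it
with $B'\sim\nu_0$ so that $\|B-B'\|\le C\zeta$. Replacing $B$ by $B'$ changes the
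left-hand side of \eqref{eq:lin} by $O(\ep\zeta)=O(m/N)$. We have thus coupled $Q$
and $\nu$ so that the bound in (ii) holds for this $m$.

\medskip\noindent\emph{Step 4: one coupling for all $m$.}
Let $\Delta=C_2^{-1}N\big(1\wedge\|V-\mathcal G_{\bar y}(y,B)\|\big)$ with $C_2$
large. This cost is bounded, and it is continuous for the Skorokhod topology in
$V$. The hypothesis of Lemma \ref{lem:G2} holds with $\delta=1/N$: by Step 3 for
$m\le cN$, and trivially for larger $m$. So an optimal coupling for the cost
$e^{\Delta/2}$ satisfies $\PP(\Delta>4m)\le Ce^{m_0/2-2m}\le e^{-m}$ for all
$m\ge m_0$. By (T4) it can be chosen measurably in the parameters. \qed

\end{document}
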